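# Layerwise and Dimensionwise Adaptivity Without Speedup: A Tight Lower Bound for FED-LAMB

Claude

*Autonomous unpublished manuscript*

## Abstract

In FED-LAMB, each of $n$ clients rescales its momentum coordinate by coordinate and normalizes it layer by layer. The server averages the local models every $T$ steps. The method was proposed with a rate of order $1/\sqrt{nR}$ after $R$ rounds. We show that its worst-case rate does not improve with $n$ at all.

For every momentum parameter and every sequence of learning rates, we construct a smooth problem with three parameters, identically distributed clients and bounded symmetric noise. Whatever the number of clients, with probability at least $9/10$ all iterates have squared gradient norm $\Omega(1/\sqrt{RT})$. The result assumes full participation, no weight decay, a scaling function that is eventually constant, a small stabilizer $\epsilon$, and $R$ large compared with $T$. An upper bound matches it in $n$, $R$ and $T$.

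The obstruction comes from combining the two adaptivities. With the dimensionwise scaling switched off, one local step and additive symmetric log-concave noise, the rate improves to $\mathcal O(n^{-1/4}R^{-1/2}+R^{-3/5})$.

## 1 Introduction

In Federated Learning (FL) [McMahan et al., 2017], $n$ clients and a server cooperate to solve

$$\min_{\theta\in\mathbb R^p} f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta). \tag{1}$$

One reason to recruit more clients is that their sampling errors average out. A method has *linear speedup* if the leading term of its bound on the squared gradient norm scales as $1/\sqrt{nR}$.

The manuscript *Layerwise and Dimensionwise Local Adaptive Method* [Anonymous] introduces FED-LAMB and announces such a rate. Its later version [Karimi et al., 2021] does the same. We ask how much speedup any analysis of this method could establish. We work in the favorable case $f_1=\dots=f_n=f$, and we let the momentum and the learning rates be tuned freely. Our contributions are the following.

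- **A lower bound independent of $n$.** Under the conditions of Theorem 1, no tuning brings the worst-case squared gradient norm of the best iterate below order $1/\sqrt{RT}$.
- **A matching upper bound.** For smooth losses, a suitable tuning attains this order for every $n$ (Theorem 2).
- **A separation.** Without the dimensionwise scaling, and for $T=1$, extra clients give a polynomial gain on a class of problems that contains our hard instances (Theorem 3).

**Adaptive gradient methods.** FED-LAMB combines the second moment of AMSGrad [Reddi et al., 2018] with the layerwise step of LAMB [You et al., 2019]. Cutkosky and Mehta [2020] analyzed normalized momentum on one machine, and Theorem 2 adapts their argument. Sign and normalized momentum admit an energy function [Chen et al., 2024], an idea we use for Theorem 3. Our lower bound rests on the failure of this energy argument when a diagonal scaling precedes the normalization. Like Drori and Shamir [2020], we fit a hard function to a prescribed trajectory.

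**Federated learning.** Local AMSGrad, which is dimensionwise only, has linear speedup [Chen et al., 2020]. Bernstein et al. [2018] obtain a gain from many workers for sign updates, using large batches and symmetric unimodal noise.

On the negative side, Takezawa et al. [2025] show that averaging locally normalized updates can stall when the clients have different losses. The closest work is Zhang et al. [2026, Section 4.6]. They give an example in which orthogonalizing noisy updates before averaging prevents linear speedup. One half of our construction uses the same slowing effect of noise. Theorem 3 shows that, in our setting, this effect alone does not rule out a gain from more clients.

## 2 The Layerwise and Dimensionwise Method

**Notations:** The vector $\theta\in\mathbb R^p$ is divided into layers $\theta^1,\dots,\theta^{\mathsf L}$. We write $N=RT$, $\beta=\beta_1$ and $\gamma=1-\beta_1$. Local steps are numbered $k=1,\dots,N$ across rounds. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

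### 2.1 FED-LAMB with Periodic Averaging

The two versions of the method differ in details of their pseudocode. We follow Karimi et al. [2021], updating both moments from the preceding local step. All clients participate. Weight decay is zero, as in the convergence theorems of both versions.

> **Algorithm 1** FED-LAMB
>
> **Input:** $\beta_1,\beta_2\in(0,1)$, $\epsilon>0$, learning rates $\alpha_r>0$, scaling function $\phi$, initial model $\bar\theta_0$. Set $m_i=0$ and $\hat v=\epsilon\mathbf 1$.
>
> For $r=1,\dots,R$:
> 1. Each client $i$ sets $\theta_i=\bar\theta_{r-1}$ and $v_i=\hat v$.
> 2. Each client repeats $T$ times:
>    - Draw a stochastic gradient $g_i$ at $\theta_i$.
>    - Set $m_i\leftarrow\beta_1m_i+(1-\beta_1)g_i$ and $v_i\leftarrow\beta_2v_i+(1-\beta_2)g_i^2$.
>    - With $\psi_i=m_i/\sqrt{\hat v}$, set $\theta_i^\ell\leftarrow\theta_i^\ell-\alpha_r\phi(\|\theta_i^\ell\|)\,\psi_i^\ell/\|\psi_i^\ell\|$ for every layer $\ell$.
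> 3. The server sets $\bar\theta_r=\frac1n\sum_i\theta_i$ and $\hat v\leftarrow\max(\hat v,\frac1n\sum_iv_i)$.

A layer with $\psi_i^\ell=0$ does not move.

### 2.2 Why Averaging Does Not Help

The following sketch motivates the proofs. With a constant step $\alpha$, the momentum of each client carries noise of size $\sigma\sqrt\gamma$. Normalization happens before averaging. A layer with a small slope $\delta$ therefore lowers the loss by only about $\delta^2/(\sigma\sqrt\gamma)$ per unit of step length, however large $n$ is.

A larger step would compensate. However, the dimensionwise scaling allows another, noiseless layer to *raise* the loss indefinitely, by about $L\alpha/\gamma$ per unit of step length. The slope $\delta$ can thus persist for $N$ steps whenever

$$\frac{\delta^2}{\sigma\sqrt\gamma}\lesssim\frac{L\alpha}{\gamma}+\frac{\Delta}{\alpha N}.$$

The right side is at least $\sqrt{L\Delta/(\gamma N)}$. Hence $\gamma$ cancels, and $\delta^2\approx\sigma\sqrt{L\Delta/N}$ is always possible.

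## 3 On the Worst-Case Convergence of FED-LAMB

### 3.1 Finite Time Bounds

**H1.** *(Smoothness)* All clients have the same loss $f$. Its gradient is $L$-Lipschitz, and $f(\bar\theta_0)-\inf f\le\Delta$.

**H2.** *(Unbiased and bounded gradient)* Given the past, the clients' stochastic gradients are independent, unbiased, and of norm at most $M$.

**H3.** *(Bounded variance)* Each coordinate of a stochastic gradient has conditional variance at most $\sigma^2$.

**H4.** *(Bounded scale)* We have $0<\phi_m\le\phi\le\phi_M$, and $\phi$ is constant for all sufficiently large arguments.

H1 implies smoothness in each layer, so the lower bound also applies under per-layer smoothness. H4 covers constants and the clipped identity.

Theorems 1 and 2 concern the regime

$$0<\sigma\le M\le\sqrt{L\Delta},\qquad \epsilon\le c_0(1-\beta_2)M^2,\qquad R\ge\frac{C_0\,T\,L\Delta}{(1-\beta_2)^2\sigma^2}, \tag{2}$$

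where $c_0$ is a small absolute constant and $C_0$ a large one. For the lower bound, the first condition can always be arranged by decreasing $M$ and $\sigma$.

**Theorem 1.** *Assume (2) and H4. Consider any architecture with at least two layers, one of which has at least two coordinates. For every $\beta_1\in(0,1)$ and all $\alpha_1,\dots,\alpha_R>0$, there are a loss, an initial model and a gradient oracle satisfying H1–H3 such that, for every $n\ge1$,*

$$\mathbb P\left(\min_{0\le r\le R}\|\nabla f(\bar\theta_r)\|^2\ge c\,\sigma\sqrt{\frac{L\Delta}{RT}}\right)\ge\frac9{10}. \tag{3}$$

*The loss depends on three coordinates. The noise is additive, independent across steps and clients, and uniform on a symmetric interval in one coordinate.*

For the upper bounds, let $\mathcal G=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(\bar\theta_r)\|$.

**Theorem 2.** *Assume (2) and H1–H4. Take $\gamma=\sqrt{L\Delta/N}/\sigma$ and $\alpha_r=\sqrt{\Delta\gamma/(LN)}$. Then, for every $n$,*

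$$\mathcal G^2\le C'\sigma\sqrt{\frac{L\Delta}{RT}},$$

*where $C'$ depends only on $p$, $\phi_m$, $\phi_M$ and $M/\sqrt\epsilon$.*

**Corollary 1.** *Fix an architecture as in Theorem 1, a function $\phi$ satisfying H4, and $L,\Delta,M,\sigma,\beta_2,\epsilon$. In the regime (2), uniformly in $n$,*

$$\inf_{\beta_1,(\alpha_r)}\ \sup_{\text{instances satisfying H1–H3}}\ \mathcal G^2=\Theta\big((RT)^{-1/2}\big).$$

*The same holds with $\mathcal G$ replaced by $\mathbb E\min_r\|\nabla f(\bar\theta_r)\|$.*

Setting $\beta_2=1$ freezes $\hat v$ at $\epsilon\mathbf 1$ and leaves only the layerwise normalization.

**Theorem 3.** *Assume H1–H3, and let $\beta_2=1$, $T=1$ and $\phi\equiv1$. Suppose that the noise is additive, i.i.d. across steps and clients, symmetric and log-concave, possibly with degenerate support. There are $\beta_1$ and a constant learning rate, depending only on $n$ and $R$, for which*

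$$\mathcal G^2\le C''\big(n^{-1/4}R^{-1/2}+R^{-3/5}\big),$$

*where $C''$ depends only on $p,L,\Delta,M,\sigma$.*

### 3.2 Intermediary Lemmas

Three lemmas lead to Theorem 1. All proofs are in the Appendix.

The first lemma gives a closed loop of momenta along which the update does net work against the gradient. Define the $1$-periodic functions

$$\vartheta(s)=\tfrac\pi8(1-\cos2\pi s),\qquad \nu(s)=(2-\sin2\pi s)\,(\cos\vartheta(s),\sin\vartheta(s)).$$

**Lemma 1.** *Let $K\ge1$, $Q=\operatorname{diag}(1,1/K)$ and $w=-\langle Q\nu',\nu/\|\nu\|\rangle$. Then $\int_0^1w=(1-1/K)\,w_0$ for an absolute constant $w_0>0$.*

Here $K$ will be the ratio of the two coordinatewise learning rates. The net work vanishes when they are equal.

The second lemma turns this loop into a loss on which FED-LAMB climbs, for arbitrary step lengths.

**Lemma 2.** *There are absolute constants $\eta,c_1\in(0,1)$ and $C_1\ge1$ with the following property. Let $a_1,\dots,a_N>0$, and let $A,G,P>0$ satisfy*

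$$\gamma P\le\eta,\qquad C_1A\le\sqrt{1-\beta_2}\,G,\qquad 4\epsilon\le(1-\beta_2)G^2 .$$

*For every $x_0$ there is $F:\mathbb R^2\to\mathbb R$, with $L$-Lipschitz gradient and $\|\nabla F\|\le C_1G$, such that the following holds. Run Algorithm 1 on $F$ from $x_0$, as a single layer, with exact gradients and step lengths $a_k$. Then for all $k\le N$,*

$$F(x_k)-F(x_0)\ge c_1\sum_{j\le k}a_j\big(A+\min(La_j,G)\big)-\frac{C_1}{L}\Big(G^2+A^2\big(\tfrac NP+P+T\big)\Big). \tag{4}$$

The third lemma shows that a noisy layer of width one descends slowly, for every $n$.

**Lemma 3.** *Let $\delta,\sigma_0>0$, and let the $\zeta_{k,i}$ be independent and uniform on $[-\sigma_0,\sigma_0]$. Put $m_{0,i}=0$, $m_{k,i}=\beta m_{k-1,i}+\gamma(\delta+\zeta_{k,i})$ and $S_k=\frac1n\sum_i\operatorname{sign}m_{k,i}$. Then*

$$0\le\mathbb ES_k\le\frac{5\delta}{\sigma_0\sqrt\gamma}.$$

*Moreover, for deterministic $a_j\in[0,a_*]$ and all $\Gamma,D>0$,*

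$$\mathbb P\Big(\exists k\le N:\ \sum_{j\le k}a_j\big(\delta(S_j-\mathbb ES_j)-\Gamma\big)>D\Big)\le\frac{105\,\delta^2a_*}{\gamma\,\Gamma D}. \tag{5}$$

### 3.3 Comparison with FED-LAMB, SGD and Local-AMS Bounds

**FED-LAMB bound in Karimi et al. [2021]:** For $T=1$ and fixed problem constants, the announced bound on $\frac1R\sum_r\mathbb E\|\nabla f(\bar\theta_r)\|^2$ is $\mathcal O(1/\sqrt{nR})$. Theorem 1 contradicts it for large $n$. It also excludes every weaker bound of the form $\mathcal O(\rho(n)/\sqrt R)+o(1/\sqrt R)$ with $\rho(n)\to0$. Since $\hat v\le M^2$, weighting the gradient by a negative power of $\hat v$ does not change this conclusion.

**SGD bounds:** Averaging the $nT$ gradients of a round and then taking an SGD step gives $\mathcal O\big(L\Delta/R+\sigma\sqrt{pL\Delta/(nRT)}\big)$ [Ghadimi and Lan, 2013]. For $T=1$ and $n\ge R$, this beats (3) by a factor of order $\sqrt R$ on our instance. Lower bounds for all algorithms, such as that of Arjevani et al. [2019], must therefore decrease with $n$ and cannot give (3).

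**One adaptivity at a time:** Dimensionwise scaling alone benefits from more clients [Chen et al., 2020]. Layerwise normalization alone also does, by Theorem 3. The instances of Theorem 1 satisfy the noise assumption of Theorem 3, so these two theorems separate the methods on a common class. We do not claim that the exponents in Theorem 3 are optimal.

## 4 Conclusion

In the regime (2), the best worst-case rate of FED-LAMB is $\Theta(1/\sqrt{RT})$ for every number of clients. Neither momentum tuning nor a learning-rate schedule can restore linear speedup, even with identically distributed data and symmetric bounded noise. Our results do not cover time-varying $\beta_1$, weight decay, or the unclipped choice $\phi(a)=a$.

## References

Anonymous. Layerwise and dimensionwise local adaptive method. Manuscript.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365, 2019.

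J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

L. Chen, B. Liu, K. Liang, and Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. *ICLR*, 2024.

X. Chen, X. Li, and P. Li. Toward communication efficient adaptive gradient method. *FODS*, 2020.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

J. Esary, F. Proschan, and D. Walkup. Association of random variables, with applications. *Ann. Math. Statist.*, 1967.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

G. Glaeser. Étude de quelques algèbres tayloriennes. *J. Analyse Math.*, 1958.

B. Karimi, P. Li, and X. Li. Layer-wise and dimension-wise locally adaptive federated learning. arXiv:2110.00532, 2021.

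L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

C. Newman and A. Wright. An invariance principle for certain dependent sequences. *Ann. Probab.*, 1981.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

Y. Takezawa, A. Koloskova, X. Jiang, and S. Stich. FedMuon: Federated learning with bias-corrected LMO-based optimization. arXiv:2509.26337, 2025.

Y. You et al. Large batch optimization for deep learning: Training BERT in 76 minutes. arXiv:1904.00962, 2019.

H. Zhang, B. Kong, J. Geng, and Z. Huang. SUDA-Muon: Structural design principles and boundaries for fully decentralized Muon. arXiv:2604.23980, 2026.

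## A Theoretical Analysis

We use four classical results.

- **Whitney–Glaeser extension** [Glaeser, 1958]. Suppose that values $F(x)$ and vectors $g(x)$ on a closed subset of $\mathbb R^2$ satisfy $\|g(x)-g(y)\|\le H\|x-y\|$ and $|F(x)-F(y)-\langle g(y),x-y\rangle|\le H\|x-y\|^2$. Then they are the values and gradients of a function on $\mathbb R^2$ with $CH$-Lipschitz gradient.
- **Maximal inequality** [Esary et al., 1967; Newman and Wright, 1981]. Let $X_1,\dots,X_k$ be centered, square-integrable, nondecreasing functions of the same independent random variables. Then their partial sums $Z_j$ satisfy $\mathbb E(\max_{j\le k}Z_j)^2\le\operatorname{Var}Z_k$.
- **Log-concave laws** [Lovász and Vempala, 2007]. Linear images and independent sums of log-concave variables are log-concave. A log-concave density on $\mathbb R$ is at most the reciprocal of its standard deviation.
- **DKW inequality** [Massart, 1990]. The supremum distance between a distribution function and the empirical distribution function of $n$ independent samples exceeds $t$ with probability at most $2e^{-2nt^2}$.

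### A.1 Intermediary Lemmas

**Proof of Lemma 1.** Put $u=(\cos\vartheta,\sin\vartheta)$. Integration by parts gives

$$\int_0^1w=\int_0^1\langle Q\nu,u'\rangle=-\Big(1-\frac1K\Big)\int_0^1(2-\sin2\pi s)\sin\vartheta\cos\vartheta\;\vartheta'\,ds .$$

The constant $2$ contributes zero by periodicity. Since $\vartheta'=\frac{\pi^2}4\sin2\pi s$, the claim holds with $w_0=\frac{\pi^2}8\int_0^1\sin^2(2\pi s)\sin(2\vartheta)\,ds$. This is positive because $\vartheta\in(0,\pi/4]$ on $(0,1)$. ∎

**Proof of Lemma 2.** Rescaling the argument and the value of $F$ by the same factor leaves gradients unchanged. It therefore suffices to prove (4) for $L=1$ with a $C$-Lipschitz gradient, and then to adjust $c_1$ and $C_1$. By taking $C_1$ large, we may assume $G\ge32A$.

Let $t_k=\sum_{j\le k}a_j$. We prescribe the negative gradient $q(t)$ as a function of arc length along the trajectory. Step $k$ evaluates $q(t_{k-1})$, and the negative momentum obeys

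$$z_k=\beta z_{k-1}+\gamma q(t_{k-1}),\qquad z_0=0.$$

These values determine $\hat v$ and the unit direction $u(t)$ of step $k$, for $t\in[t_{k-1},t_k)$. The trajectory is $X(t)=x_0+\int_0^tu$. We take

$$q=q^\circ-Bu,\qquad B(t)=\min\big(\operatorname{dist}(t,\{t_0,\dots,t_N\}),\,G\big).$$

The term $Bu$ is $1$-Lipschitz and vanishes at every $t_k$, so it does not affect the run. If an interval $J\subset[0,t_N]$ has no $t_k$ in its interior, then

$$\int_JB\ge\tfrac14|J|\min(|J|,G). \tag{6}$$

We will choose $q^\circ$ so that, for a small absolute constant $c_2$, the *surplus* $\Sigma=-\langle q^\circ,u\rangle+B/2-c_2A$ satisfies

$$\int_0^t\Sigma\ge-C\big(G^2+A^2(N/P+P+T)\big)\qquad\text{for all }t\le t_N. \tag{7}$$

Along the trajectory, $F$ will increase by $-\int\langle q,u\rangle=\int(\Sigma+B/2+c_2A)$. Thus (6) and (7) imply (4).

*Step 1: an initial phase along the first axis.* Let $h=2\gamma PA$, which is at most $A/2$ for small $\eta$. Define

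$$\mathrm{tent}(t)=(G-|t-t_{T-1}|)_+ .$$

Let $k_1$ be the last step of the last round that evaluates a point where the tent is positive. Put

$$k_0=\min\big(N,\max(k_1,\lceil P\rceil)\big),\qquad t^*=\max(t_{k_0},\,t_{T-1}+G),\qquad t'=t^*+2A.$$

For a parameter $b\in[t',\infty]$ and for $t\le b$, set

$$q^\circ(t)=\Big[h+\mathrm{tent}(t)+\big(2A-(t-t^*)_+\big)_+-\big(\min(A,\,t-t',\,b-t)\big)_+\Big]e_1 .$$

To choose $b$, use this formula provisionally for all $t$. Identifying vectors with their first coordinate,

$$W_k(b):=\beta^{-k}(z_k-h)=-h+\gamma\sum_{j\le k}\beta^{-j}\big(q^\circ(t_{j-1})-h\big).$$

If $k_0=N$ or $W_N(\infty)\ge0$, take $b=\infty$. Otherwise, the first $\lceil P\rceil$ terms give $W_N(t')\ge-h+2\gamma AP=0$. By continuity we can then choose a finite $b$ with $W_N(b)=0$.

Up to $t'$, all values of $q^\circ$ are positive, so $z_k>0$. After $t'$, the sequence $W_k$ is nonincreasing and ends at a nonnegative value, so $z_k\ge h$. Hence $u=e_1$ throughout this phase. If $b$ is finite, the last step evaluated before $b$ has $z_k=he_1$ exactly.

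We now bound the surplus in this phase.

- The support of the tent contributes at least $-CG^2$.
- The rest of $[0,t^*]$ contains $\mathcal O(T+P)$ points $t_k$, and there $\Sigma\ge B/2-4A$. By (6), each interval free of such points contributes at least $-32A^2$.
- On $[t^*,b]$ we have $-\langle q^\circ,u\rangle=A-h\ge A/2$, except on ramps of total length $\mathcal O(A)$. These contribute at least $-CA^2$.

So (7) holds for $t\le\min(b,t_N)$. If $b\ge t_N$, go to Step 5.

Step $T$ evaluates a gradient of size at least $G$. After step $k_1$, the two entries of $\hat v$ therefore satisfy $\hat v_1\ge(1-\beta_2)G^2\ge4\epsilon$ and $\hat v_2=\epsilon$. Define

$$K=\sqrt{\hat v_1/\epsilon}\ge2,\qquad Q=\operatorname{diag}(1,1/K).$$

Every later gradient will have the form $Q\xi$ with $\|\xi\|\le CA\le\sqrt{\hat v_1}$. Its squared entries are at most those of $\hat v$, so $\hat v$ never changes again. The direction of each later step is that of $Q^{-1}z_k$.

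*Step 2: steering the momentum around the loop.* Divide $[b,\infty)$ into cells $I_j=[b+jA,\,b+(j+1)A)$, $j\ge0$. On each cell, let $\chi$ vanish at the endpoints, equal $1$ on the middle half, and be linear in between. Its integral over a cell is $3A/4$.

Call a cell *empty* if its middle half contains none of $t_0,\dots,t_{N-1}$, and put $d_j=0$ in that case. For a nonempty cell, put

$$\omega_j=\sum_{k:\,t_{k-1}\in I_j}\chi(t_{k-1})\ge1,\qquad d_j=\min(\omega_j/P,\ \eta).$$

Let $\tau_j=\sum_{i<j}d_i$, so that $\tau_j\le N/P$.

Let $\Phi$ be continuous with $\Phi(0)=0$, and affine on each interval $[i,i+1]$ with slope in $[1,2)$. We choose the slopes in Step 4. Put $\nu_j=\nu(\Phi(\tau_j))$. Then $\|\nu_{j+1}-\nu_j\|\le Cd_j\le C\eta$.

On $I_j$, let $\tilde\nu$ interpolate linearly from $\nu_j$ to $\nu_{j+1}$, and define

$$q^\circ(t)=PA\,Q\Big[\gamma\,\tilde\nu(t)+\chi(t)\,\frac{\nu_{j+1}-\nu_j}{\omega_j}\Big]. \tag{8}$$

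The second term is omitted on empty cells. Since $\nu_0=2e_1$, this agrees with Step 1 at $b$. Also $\|Q^{-1}q^\circ\|\le CA$ on these cells, and $q^\circ$ is $C$-Lipschitz.

Put $y_k=Q^{-1}z_k/(\gamma PA)$. For a step evaluated in $I_j$,

$$y_k=\beta y_{k-1}+\gamma\tilde\nu(t_{k-1})+\chi(t_{k-1})\frac{\nu_{j+1}-\nu_j}{\omega_j}.$$

Let $y_k^*$ be $\nu_0$ plus the sum of the last terms of this recursion, over all steps of this phase up to $k$. Then $y^*_{k-1}$ and $y_k^*$ lie on the segment $[\nu_j,\nu_{j+1}]$, and

$$y_k-y_k^*=\beta(y_{k-1}-y^*_{k-1})+\gamma\big(\tilde\nu(t_{k-1})-y^*_{k-1}\big).$$

The difference is zero at the start of the phase. By induction, $\|y_k-y_k^*\|\le C\eta$.

If the step in progress at a point of $I_j$ was evaluated before $I_j$, then its $y^*$ equals $\nu_j$. Since $\|\nu\|\ge1$, we conclude that

$$u(t)=\nu_j/\|\nu_j\|+\mathcal O(\eta)\qquad\text{for all }t\in I_j\cap[0,t_N). \tag{9}$$

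In particular, $\langle u,e_1\rangle\ge1/2$ when $\eta$ is small.

*Step 3: the surplus in each cell.* Any part of a cell contributes at least $-CA^2$. This handles the cell containing the upper limit in (7), so consider complete cells.

On an empty cell, $\|q^\circ\|\le3\eta A$. Applying (6) to the middle half gives $\int B/2\ge A^2/32$. The contribution is therefore nonnegative when $\eta$ and $c_2$ are small.

Call a nonempty cell *exceptional* if $\omega_j>\eta P$, or if $(\tau_j,\tau_{j+1})$ contains an integer. There are at most $N/(\eta P)+N/P$ exceptional cells. As $\eta$ is an absolute constant, they contribute at least $-CA^2N/P$ in total.

Call the remaining nonempty cells *regular*. On a regular cell $d_j=\omega_j/P$, and Taylor's formula gives

$$P(\nu_{j+1}-\nu_j)/\omega_j=\Phi'(\tau_j)\,\nu'(\Phi(\tau_j))+\mathcal O(\eta),$$

where $\Phi'$ is the right derivative. Using (8), (9) and $\gamma P\le\eta$, we obtain

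$$-\int_{I_j}\langle q^\circ,u\rangle=\tfrac34A^2\big[\Phi'(\tau_j)\,w(\Phi(\tau_j))+\mathcal O(\eta)\big]. \tag{10}$$

The implied constants do not depend on $K$ or $\eta$.

*Step 4: choosing the slopes.* The numbers $\tau_j$ and the types of the cells do not depend on $\Phi$. Let $\bar w=\int_0^1w$. By Lemma 1, $\bar w\ge w_0/2$.

Specify $\Phi$ through the residues $\varphi_i=\Phi(i)\bmod1$, with $\varphi_0=0$. Its slope on $[i,i+1]$ is then $1+((\varphi_{i+1}-\varphi_i)\bmod1)$. Define

$$Y_i(\varphi_i,\varphi_{i+1})=\sum_{j\text{ regular},\ \tau_j\in[i,i+1)}\Big[\Phi'(\tau_j)\,w(\Phi(\tau_j))-\tfrac32\bar w\Big].$$

Regular cells have $d_j\ge1/P$. So this sum has at most $P+1$ terms, each bounded by $C$.

Suppose for a moment that $\varphi_i$ and $\varphi_{i+1}$ are independent and uniform. The slope is then uniform on $[1,2)$ and independent of $\varphi_i$. Given the slope, each $\Phi(\tau_j)$ is uniform modulo $1$. Hence $Y_i$ has mean zero.

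Let $\bar Y_i(\varphi)=\int_0^1Y_i(\varphi,\varphi')\,d\varphi'$. Given $\varphi_i$, choose $\varphi_{i+1}$ so that

$$Y_i(\varphi_i,\varphi_{i+1})+\bar Y_{i+1}(\varphi_{i+1})\ge\bar Y_i(\varphi_i).$$

This is possible because the right side is the average of the left side over $\varphi_{i+1}$. Telescoping shows that every partial sum of the $Y_i$ is at least $-C(P+1)$.

It follows that, for every $J$, the sum of $\Phi'(\tau_j)w(\Phi(\tau_j))$ over the first $J$ regular cells is at least $\frac32\bar wJ-C(P+1)$. Take $\eta$ and $c_2$ small compared with $w_0$. By (10), the regular cells contribute at least $-CA^2(P+1)$. This proves (7).

*Step 5: extension to the plane.* On the trajectory, prescribe the value $-\int_0^t\langle q,u\rangle$ and the gradient $-q(t)$ at $X(t)$. The function $q$ is $C$-Lipschitz. Also $\|X(t)-X(s)\|\ge|t-s|/2$, because $\langle u,e_1\rangle\ge1/2$. The Whitney–Glaeser conditions follow, so there is an extension $F_0$ with $C$-Lipschitz gradient.

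It remains to bound the gradient globally. Since $\|q\|\le CG$, the prescribed values are $CG$-Lipschitz. Extend them to a $CG$-Lipschitz function on the plane and mollify at scale $G$. The result $F_1$ satisfies $\|\nabla F_1\|\le CG$ and has a $C$-Lipschitz gradient. Within distance $3G$ of the trajectory, $\|\nabla F_0\|\le CG$ and $|F_0-F_1|\le CG^2$.

Let $\varrho$ be the indicator of the $2G$-neighborhood of the trajectory, mollified at scale $G$. Its first two derivatives are $\mathcal O(1/G)$ and $\mathcal O(1/G^2)$. By the product rule, $F=\varrho F_0+(1-\varrho)F_1$ has the required bounds. It equals $F_0$ near the trajectory. By induction on $k$, the run on $F$ is the prescribed one. ∎

**Proof of Lemma 3.** Fix a client and write $m_k=\delta(1-\beta^k)+\xi_k$. The variable $\xi_k$ is symmetric and log-concave, with

$$\sigma_0^2\gamma(1-\beta^k)/6\le\operatorname{Var}\xi_k\le\sigma_0^2\gamma .$$

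Its density is therefore at most $\rho_k=\sqrt6\big/\big(\sigma_0\sqrt{\gamma(1-\beta^k)}\big)$. By symmetry,

$$\mathbb E\operatorname{sign}m_k=\mathbb P\big(|\xi_k|<\delta(1-\beta^k)\big)\le2\delta(1-\beta^k)\rho_k.$$

This proves the first claim.

For $l\ge1$, we have $\xi_{k+l}=\beta^l\xi_k+\xi'$, where $\xi'$ is independent of $\xi_k$ and distributed as $\xi_l$. So the conditional mean of $\operatorname{sign}m_{k+l}$ is a $2\rho_l\beta^l$-Lipschitz function of $\xi_k$. By Cauchy–Schwarz,

$$\operatorname{Cov}(\operatorname{sign}m_k,\operatorname{sign}m_{k+l})\le\frac{5\beta^l}{\sqrt{1-\beta^l}}\le\frac{10}\gamma\Big(\sqrt{1-\beta^l}-\sqrt{1-\beta^{l-1}}\Big).$$

These bounds sum over $l$ to $10/\gamma$.

Let $Z_k=\delta\sum_{j\le k}a_j(S_j-\mathbb ES_j)$ and $t_k=\sum_{j\le k}a_j$. Averaging over clients does not increase the variance, so

$$\operatorname{Var}Z_k\le Vt_k,\qquad V=21\delta^2a_*/\gamma.$$

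Each $S_j$ is a nondecreasing function of the noise variables, so the maximal inequality applies. The event in (5) is that $Z_k>D+\Gamma t_k$ for some $k$. Among indices with $\Gamma t_k\le D$, it has probability at most $V/(\Gamma D)$. Among indices with $2^{i-1}D<\Gamma t_k\le2^iD$, where $i\ge1$, it has probability at most $4\cdot2^{-i}V/(\Gamma D)$. Summing gives $5V/(\Gamma D)$. ∎

### A.2 Proof of Theorem 1

Let $x\in\mathbb R^2$ consist of two coordinates of one layer, and let $y$ be a coordinate of another layer. All remaining coordinates have zero gradient and no noise. Place $\bar\theta_0$ so far from the origin that $\phi$ is constant in both layers throughout the run. The step lengths $a_1,\dots,a_N$ are then deterministic.

*Parameters.* For a small absolute constant $\kappa$, set

$$G=\kappa M,\qquad\sigma_0=\kappa\sigma,\qquad\delta^2=\kappa^2\sigma\sqrt{L\Delta/N},\qquad\bar\gamma=\max(\gamma,\ \delta^2/\sigma_0^2),$$

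$$\Gamma=\frac{\delta^2}{\sigma_0\sqrt{\bar\gamma}}\le\delta,\qquad A=\frac{6\Gamma}{c_1},\qquad P=\frac\eta{\bar\gamma}.$$

Take $c_0=\kappa^2/4$. By (2), $\delta^2\le(1-\beta_2)G^2/\sqrt{C_0}$. For large $C_0$, the hypotheses of Lemma 2 hold and $\delta\le c_1G$.

Apply Lemma 2 with smoothness $L/2$ to obtain $F$. The definitions and (2) give

$$G^2\le\kappa^2L\Delta,\qquad\frac{A^2N}P\le\frac{C\delta^4N}{\sigma_0^2}=C\kappa^2L\Delta,\qquad A^2P\le C\sigma_0^2\le C\kappa^2L\Delta,\qquad T\delta^2\le\kappa^2L\Delta .$$

So the negative term in (4) is at most $C\kappa^2\Delta$.

*The instance.* Define

$$\Psi(x,y)=F(x)-F(x_0)+\delta(y-y_0),\qquad f=\Lambda\circ\Psi .$$

Here $\Lambda$ is the $C^1$ function with $\Lambda(t)=t$ for $t\ge-\Delta/2$ and $\Lambda'(t)=(3/2+t/\Delta)_+$ for $t<-\Delta/2$. The oracle adds independent noise, uniform on $[-\sigma_0,\sigma_0]$, to $\partial_yf$.

We have $f(\bar\theta_0)=0$ and $\inf f=-\Delta$. Stochastic gradients have norm at most $C\kappa M$. The Lipschitz constant of $\nabla f$ is at most $L/2+(C\kappa M)^2/\Delta$. So H1–H3 hold for small $\kappa$. The instance does not depend on $n$.

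*Reduction.* Run the algorithm on $\Psi$ with the same noise. We show that, with probability at least $9/10$, every local and global iterate has $\Psi\ge-\Delta/2$. On this event the runs on $\Psi$ and on $f$ coincide, and $\partial_yf=\delta$ at every iterate. That gives (3).

*The run on $\Psi$.* All clients follow the same $x$-trajectory, namely that of Lemma 2. In the layer of $y$, the normalization cancels $\hat v$. So step $j$ changes the average of $y$ by $-a_jS_j$, with $S_j$ as in Lemma 3. That lemma and the bound $S_j\le1$ give $\delta\,\mathbb ES_j\le5\Gamma$.

Call step $j$ *long* if $a_j>a_*:=2\delta/(c_1L)$, and *short* otherwise.

- A long step lowers $\delta y$ by at most $\delta a_j$. It adds at least $c_1a_j\min(La_j/2,G)\ge\delta a_j$ to the right side of (4).
- A short step adds at least $c_1Aa_j=6\Gamma a_j$ to the right side of (4).
- The short steps of an unfinished round lower a client's $\delta y$ by at most $T\delta a_*\le C\kappa^2\Delta$.

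Hence, for small $\kappa$, every iterate satisfies

$$\Psi\ge-\frac\Delta4-\sum_{j\le k,\ j\text{ short}}a_j\big(\delta(S_j-\mathbb ES_j)-\Gamma\big), \tag{11}$$

where $k$ is the number of steps in the completed rounds.

If $\gamma\le\delta^2/\sigma_0^2$, then $\Gamma=\delta$. Every summand in (11) is then nonpositive, because $\mathbb ES_j\ge0$.

Otherwise, $\Gamma=\delta^2/(\sigma_0\sqrt\gamma)$ and $\delta\le\sigma_0\sqrt\gamma$. Apply (5) with $D=\Delta/4$, giving weight zero to the long steps. The probability that the sum in (11) ever exceeds $\Delta/4$ is at most

$$\frac{C\delta^3}{L\gamma\Gamma\Delta}=\frac{C\delta\sigma_0}{L\Delta\sqrt\gamma}\le\frac{C\sigma_0^2}{L\Delta}\le C\kappa^2\le\frac1{10}. \qquad∎$$

### A.3 Proof of Theorem 2 and Corollary 1

In this subsection, $C$ may depend on $p,\phi_m,\phi_M$ and $K=M/\sqrt\epsilon$. Let $\tilde\theta_k$ be the average of the local models after $k$ steps, and let $g_k=\nabla f(\tilde\theta_{k-1})$. Each step has length at most $C\alpha$, so every local model is within $C\alpha T$ of the average.

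Unroll the momentum of client $i$. Its noise terms are martingale differences, and $\gamma\sum_{l\ge0}l\beta^l\le1/\gamma$. Therefore

$$\mathbb E\|m_{k,i}-g_k\|\le\beta^kM+CL\alpha(T+1/\gamma)+\sigma\sqrt{p\gamma}.$$

Since $\epsilon\le\hat v\le M^2$, the normalized direction $u^\ell$ of a client satisfies $\langle m^\ell,u^\ell\rangle\ge\|m^\ell\|/K$. Hence

$$\langle g_k^\ell,u^\ell\rangle\ge\|g_k^\ell\|/K-2\|m^\ell-g^\ell_k\| .$$

Insert these bounds in the smoothness inequality for $f(\tilde\theta_k)$ and sum over $k$. Replacing $g_k$ by the gradient at the start of its round costs at most $CL\alpha T$. We obtain

$$\mathcal G\le C\Big(\frac\Delta{\alpha N}+L\alpha\big(T+\tfrac1\gamma\big)+\sigma\sqrt\gamma+\frac M{\gamma N}\Big).$$

By (2), $\gamma T<1$, $\gamma N\ge1$ and $M\le\sqrt{L\Delta}$. Each term is therefore at most $2(\sigma^2L\Delta/N)^{1/4}$, which proves Theorem 2.

Corollary 1 follows from Theorems 1 and 2, because $\mathbb E\min_r\|\nabla f(\bar\theta_r)\|\le\mathcal G$. ∎

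### A.4 Proof of Theorem 3

In this subsection, $c$ and $C$ may depend on $p,L,\Delta,M,\sigma$. Fix a layer and omit its index. Let $g_k$ be its true gradient at step $k$, and put $b_k=\beta b_{k-1}+\gamma g_k$ with $b_0=0$. Then

$$\|g_k-b_k\|\le\beta^kM+C\alpha/\gamma. \tag{12}$$

The momentum of client $i$ is $b_k+\xi_{k,i}$. The vectors $\xi_{k,i}$ are i.i.d. in $i$, symmetric and log-concave, with $\mathbb E\|\xi_{k,i}\|^2\le s^2:=p\sigma^2\gamma$.

Write $U(v)=v/\|v\|$, with $U(0)=0$. The averaged direction is $u_k=\frac1n\sum_iU(b_k+\xi_{k,i})$. For deterministic $b$, define

$$H_k(b)=\mathbb E\|b+\xi_{k,1}\|-\mathbb E\|\xi_{k,1}\|,\qquad h_k(b)=\mathbb EU(b+\xi_{k,1}).$$

The function $H_k$ is convex, and $h_k$ is a subgradient of it. We reduce to dimension one through two identities, in which $Z$ is a standard Gaussian vector:

$$\|v\|=\sqrt{\pi/2}\;\mathbb E|\langle Z,v\rangle|,\qquad U(v)=\sqrt{\pi/2}\;\mathbb E\big[Z\operatorname{sign}\langle Z,v\rangle\big]. \tag{13}$$

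*Growth of $H_k$.* Let $X$ be a symmetric log-concave real variable with standard deviation at most $s'$. The function $t\mapsto\mathbb P(|X|\le t)$ is concave on $[0,\infty)$, and it is at least $3/4$ at $t=2s'$. Hence

$$\mathbb E|x+X|-\mathbb E|X|=\int_0^{|x|}\mathbb P(|X|\le t)\,dt\ge\frac{cx^2}{|x|+s'}.$$

Apply this with $x=\langle Z,b\rangle$, $X=\langle Z,\xi_{k,1}\rangle$ and $s'=s\|Z\|$, and average over $Z$. For some $c_3>0$ depending only on $p$,

$$H_k(b)\ge c_3Y(b),\qquad Y(b):=\frac{\|b\|^2}{\|b\|+s}.$$

*Energy inequality.* Since $g_k=b_k+\frac\beta\gamma(b_k-b_{k-1})$, convexity gives

$$\langle g_k,h_k(b_k)\rangle\ge H_k(b_k)+\frac\beta\gamma\big(H_k(b_k)-H_k(b_{k-1})\big).$$

In law, $\xi_{k,1}$ equals $\xi_{k-1,1}$ plus $\gamma\beta^{k-1}$ times an independent noise vector. So $\sum_k\sup_b|H_k(b)-H_{k-1}(b)|\le C$. Telescoping yields

$$\sum_k\langle g_k,h_k(b_k)\rangle\ge c_3\sum_kY(b_k)-C/\gamma. \tag{14}$$

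*Finitely many clients.* Let $e_k=\|u_k-h_k(b_k)\|$. Use the second identity in (13), and apply the DKW inequality to the samples $\langle Z,\xi_{k,i}\rangle$ for each $Z$. With Jensen's inequality, this gives $\mathbb Ee_k^4\le C/n^2$. The DKW bound is uniform in $b$, so the dependence of $b_k$ on the noise does not matter.

Put $\bar\xi_k=\frac1n\sum_i\|\xi_{k,i}\|$. The inequality $\|U(b+\xi)-U(b)\|\le2\|\xi\|/\|b\|$ also gives $\|b_k\|e_k\le2(\bar\xi_k+s)$. We claim that

$$\|b_k\|e_k\le\tfrac{c_3}2Y(b_k)+C(\bar\xi_k+s)e_k^2. \tag{15}$$

There are three cases.

- If $\|b_k\|\le s$, use $Y(b_k)\ge\|b_k\|^2/(2s)$ and Young's inequality.
- If $\|b_k\|>s$ and $e_k\le c_3/4$, use $Y(b_k)\ge\|b_k\|/2$.
- If $e_k>c_3/4$, use $\|b_k\|e_k\le2(\bar\xi_k+s)$.

By Cauchy–Schwarz, the last term in (15) has expectation at most $Cs/n$.

*Combining the bounds.* By smoothness, the sum of $\alpha\langle g_k,u_k\rangle$ over all steps and layers is at most $\Delta+C\alpha^2R$. Combine this with (12), (14) and (15). For every layer,

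$$\frac1R\sum_k\mathbb EY(b_k)\le CE,\qquad E=\frac1{\alpha R}+\alpha+\frac1{\gamma R}+\frac sn+\frac\alpha{\gamma\sqrt n}.$$

Since $\|b\|\le Y(b)+\sqrt{sY(b)}$, Jensen's inequality and (12) give

$$\mathcal G\le C\Big(E+\sqrt{sE}+\frac\alpha\gamma+\frac1{\gamma R}\Big).$$

Finally, choose

$$n'=\min(n,R^{2/5}),\qquad x=n'^{-1/8}R^{-1/4},\qquad\gamma=n'x^2/2,\qquad\alpha=\gamma x .$$

Then $n'^{3/2}x^2\le1$. It follows that $\gamma\le1/2$, $s\le Cx\sqrt{n'}$ and $E\le Cx/\sqrt{n'}$. Hence $\mathcal G\le Cx$, and $x^2\le n^{-1/4}R^{-1/2}+R^{-3/5}$. ∎
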